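# A pseudorandom data shuffle with optimal I/O cost, assuming that random graph matching is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

RANDOMSHUFFLE, the without-replacement variant of Stochastic Gradient Descent (SGD), needs a uniform permutation of the data in every epoch. Applying one to $N$ indivisible records in blocks of size $B$ generally costs far more than the $O(N/B)$ I/Os of a scan. Afshani et al. (2026) achieved linear cost for permutations of limited independence.

We give a shuffle whose *entire* output is indistinguishable from a uniform permutation by every polynomial-size circuit, under one average-case assumption. The assumption is that polynomial-size circuits cannot reliably detect correlation $\Lambda^{-1/4}$ between two unlabeled random graphs of growing, subpolynomial degree $\Lambda$. With a tall cache, the shuffle takes $O(N/B)$ expected I/Os for $\omega(1)\le B\le N^{o(1)}$. For constant or polynomial $B$, uniform shuffling is already linear.

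Under this assumption, every polynomial-time training procedure behaves as it does under RANDOMSHUFFLE, up to negligible error, whatever its loss, optimizer or model size. We also show that the cost is optimal for indivisible records at every cache size covered, and that a hardness assumption is unavoidable.

## 1. Introduction

Consider minimizing $F(x)=\frac1N\sum_{i=1}^N f_i(x)$. In epoch $e$, RANDOMSHUFFLE draws a uniform permutation $\sigma_e$ of $[N]$ and performs the updates

$$x_t^e=x_{t-1}^e-\gamma\nabla f_{\sigma_e(t)}(x_{t-1}^e),\qquad t=1,\dots,N.$$

Its advantages over sampling with replacement have been studied extensively (HaoChen & Sra, 2019; Nagaraj et al., 2019; Mishchenko et al., 2020; Gürbüzbalaban et al., 2021; Yu & Li, 2023).

These advantages are paid for in data movement. In the *I/O model* (Aggarwal & Vitter, 1988), a fast memory holds $M$ words, and one I/O moves a block of $B$ words to or from disk. The cache is *tall* if $M\ge B^2$. If records are indivisible, applying a uniform permutation takes $\Omega(\min\{N,\frac NB\log_{M/B}\frac NB\})$ I/Os.

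Afshani et al. (2026) avoid this bound by asking for less randomness. With a tall cache and $O(N/B)$ I/Os, they generate 2-wise independent permutations, and almost $k$-wise independent ones for $k\ll\sqrt N/B$. They then revisit two analyses for strongly convex losses and argue that 2-wise independence suffices for them.

Each further guarantee needs a new argument, and they report that the analysis of Nagaraj et al. (2019) does not appear to carry over. For a large neural network there is usually no analysis to revisit. Such a model may also have enough parameters to remember the whole order of the data, so guarantees about a few positions at a time do not apply. This suggests a stronger question:

> *Can $O(N/B)$ I/Os produce an order that no efficient computation can tell from a uniform one?*

**Our contribution.** The answer is yes, provided that a well-studied problem on random graphs is hard (Assumption 2.2). Write $m=M/B$ and $\tau=1+\log_m B$. Throughout, $m$ is at least a sufficiently large constant.

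**Theorem 1.1.** *Suppose that Assumption 2.2 holds. Let $B=B(N)$ satisfy $B\to\infty$ and $B=N^{o(1)}$. Then* PSEUDO-SHUFFLE *(Algorithm 3) permutes $N$ records in $O(\tau N/B)$ expected I/Os, which is $O(N/B)$ with a tall cache. Every polynomial-size circuit that sees the whole permutation has advantage $N^{-\omega(1)}$ in distinguishing it from a uniform one.*

If $B=O(1)$ or $B=N^{\Omega(1)}$, then Fisher–Yates or sorting gives a uniform permutation within the same bound. We complement the theorem with the following results.

- **Lower bounds.** Every pseudorandom shuffle of indivisible records needs $\Omega(\tau N/B)$ I/Os. For $M=N^{o(1)}$ and $B\to\infty$, one with linear cost can exist only if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.
- **Training.** Under the hypotheses of Theorem 1.1, replacing the uniform shuffle changes the expectation of any polynomially bounded, efficiently computable outcome of training by a negligible amount.

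| Shuffle | I/Os with a tall cache | Guarantee |
|---|---|---|
| Fisher–Yates or sorting | $O(\min\{N,\frac NB\log_m\frac NB\})$ | uniform |
| Afshani et al. (2026) | $O(N/B)$ | 2-wise or almost $k$-wise independent |
| This paper | $O(N/B)$ expected | pseudorandom, under Assumption 2.2 |

*Table 1.* Costs and guarantees of shuffling algorithms.

The idea is to split the data into rows and to view the permutation of a row as a graph along whose edges the records travel. If many rows use subgraphs of one graph $H$, their records can cross each edge of $H$ together, in full blocks. Relabeling vertices is also cheap, because it moves whole groups of records. Each row therefore uses a union of sparse, secretly relabeled samples of $H$. We prove that noticing this structure is as hard as detecting correlation between unlabeled graphs.

Section 2 gives definitions and related work. Section 3 constructs row permutations with distinguishing advantage $O(B^{-4})$, and Section 4 makes the advantage negligible at a constant factor in cost. Section 5 proves the lower bounds, Section 6 treats SGD, and Section 7 concludes. Auxiliary lemmas are proved in the appendices.

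## 2. Preliminaries

### 2.1. Pseudorandomness and graph matching

A record occupies one word of $\Theta(\log N)$ bits. Computation in fast memory, including sampling from standard discrete distributions, costs no I/Os. Sorting or uniformly shuffling $z$ items of $O(1)$ words takes $O(1+\frac zB(1+\log_m z))$ expected I/Os (Aggarwal & Vitter, 1988; Sanders, 1998).

The *advantage* of a circuit on two distributions is the absolute difference of its acceptance probabilities. Circuits may be randomized. They simulate the sampling steps below with exponentially small error, which we ignore. A quantity is *negligible* if it is $N^{-\omega(1)}$. Total variation distance is denoted by $\mathrm{TV}$.

**Definition 2.1** (Pseudorandom shuffle). *A shuffle is pseudorandom if every family of circuits of size $N^{O(1)}$ has negligible advantage in distinguishing the full table of its permutation from that of a uniform permutation.*

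Let $\mathcal G(n,q)$ be the Erdős–Rényi distribution, and let $H_e\in\{0,1\}$ indicate whether the pair $e$ is an edge of $H$. The detection version of random graph matching asks to distinguish two distributions of a pair $(H,G)$.

- Under $\mathbb Q$, the graphs are independent samples of $\mathcal G(n,q)$.
- Under $\mathbb P$, draw $H\sim\mathcal G(n,q)$ and a uniform hidden permutation $\pi$ of $[n]$. Each pair $\pi(e)$ is then an edge of $G$, independently, with probability $q+\rho(H_e-q)$.

We call $\Lambda=nq$ the degree and $\rho$ the correlation.

**Assumption 2.2** (Graph matching). *Let $\Lambda=\Lambda(n)$ satisfy $\Lambda\to\infty$ and $\Lambda=n^{o(1)}$, and let $\rho=\Lambda^{-1/4}$. Then every family of polynomial-size circuits $C_n$ satisfies*

$$\liminf_{n\to\infty}\big(\mathbb P[C_n=0]+\mathbb Q[C_n=1]\big)>0 .$$

The assumption only excludes tests that are almost always correct.

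### 2.2. Related Work

**Permutations.** CORGIPILE (Xu et al., 2024) and the algorithms of Afshani et al. (2026) are the closest shuffles with linear I/O cost. Like the latter, our algorithm alternates block permutations with local transpositions. Li et al. (2026) beat the sorting bound by coding records, but their bound gives no asymptotic gain with a tall cache.

Cryptographic permutations (Luby & Rackoff, 1988; Morris & Rogaway, 2014) are designed to be cheap to evaluate at a point, which does not make them cheap to apply to an array. A balanced Feistel network with constantly many rounds is cheap to apply. However, the security proofs we know for it cover tests that see only a small part of its table. We are not aware of an earlier shuffle with linear I/O cost whose pseudorandomness follows from a reduction.

**Graph matching.** The correlated model is due to Pedarsani & Grossglauser (2011), and Barak et al. (2019) gave quasi-polynomial algorithms in several ranges. In sparse graphs, detection with unbounded computation becomes possible at $\rho$ of order $1/\Lambda$ (Wu et al., 2023). Counting trees gives a polynomial-time test when $\rho^2$ exceeds Otter's constant, about $0.338$ (Mao et al., 2024).

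Ding et al. (2023) give low-degree evidence of hardness below that constant when $1\le\Lambda\le n^{o(1)}$. They also rule out strong separation by polynomials of degree $O(1/\rho)$ at every density. Both results cover the parameters of Assumption 2.2. Resampling entries of $G$ lowers $\rho$ and preserves $\mathbb Q$, so hardness at any one constant correlation implies our assumption. We do not rely on that stronger statement: an algorithm for correlation $\Lambda^{-o(1)}$ would not refute ours.

**Techniques.** Hardness amplification for planted problems has been developed for planted clique by Hirahara & Shimizu (2024) and Nagda & Raghavendra (2025). Our reduction is in the same spirit and uses the reverse hypercontractivity of Mossel et al. (2013). Section 4 adapts four known tools:

- the hardcore lemma and its use for composing permutations (Impagliazzo, 1995; Maurer & Tessaro, 2010; Tessaro, 2011);
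- tabulation over an expander (Siegel, 2004; Thorup, 2013);
- testing a random expander on small sets (Applebaum & Kachlon, 2019);
- the decomposition of a uniform permutation by a communication matrix (Gustedt, 2008).

## 3. I/O-efficient weakly pseudorandom permutations

In this section and the next, $B$ is as in Theorem 1.1 and $N$ is sufficiently large. The data will form $R$ *batches*, each with $L$ *rows* of $b$ records. We make no attempt to optimize the parameters:

$$\rho=B^{-50},\quad \Lambda=L=B^{200},\quad K=B^{51},\quad p=B^{-149},\quad \varepsilon=B^{-4},$$

$$R=B\lceil N^{1/4}\rceil,\qquad n=8\Big\lceil \frac{N}{RLKB}\Big\rceil,\qquad b=\frac{nKB}{8},$$

$$q=\frac\Lambda n,\qquad r=pq\Big(1-\frac\rho2\Big),\qquad s=\frac{p\rho}{2(1-r)}.$$

Then $n=N^{3/4-o(1)}$, $N\le RLb\le 2N$, and

$$\rho=\Lambda^{-1/4},\qquad p\Lambda=K,\qquad p\rho\Lambda=B,\qquad p\le\varepsilon^{10}/K^2. \tag{1}$$

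A *layer* of a graph $H$ on $[n]$ is obtained by keeping each edge independently with probability $s$ and then relabeling the vertices uniformly at random. Each row will use the union of $K$ layers and one graph from $\mathcal G(n,r)$. Define $g$ and $\mu$ by

$$1-g=e^{-2\mu}=(1-r)(1-qs)^K .$$

The following randomized map $\Phi$ turns a graph $G$ on $[n]$ into a permutation of $[b]$.

1. For each edge $\{x,y\}$, draw independent $\mathrm{Poisson}(\mu)$ variables $k_{xy},k_{yx}$, conditioned on not both being zero. Create $k_{xy}$ arcs from $x$ to $y$ and $k_{yx}$ arcs from $y$ to $x$. Add $\mathrm{Poisson}(\mu)$ loops at each vertex.
2. If there are fewer than $b$ arcs, return the identity. Otherwise keep $b$ uniformly chosen arcs.
3. Rank the arcs by tail, and also by head, breaking ties uniformly and independently. Map the tail rank of each arc to its head rank.

**Lemma 3.1.** *If $G\sim\mathcal G(n,g)$, then $\Phi(G)$ is within total variation distance $e^{-\Omega(b)}$ of uniform.*

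*Proof.* See Appendix A. $\square$

---

**Algorithm 1** BATCH-SHUFFLE(rows $1,\dots,L$)

1. Draw one graph $H\sim\mathcal G(n,q)$.
2. For every row $a$, independently draw $J_a\sim\mathcal G(n,r)$ and layers $Y_{a,1},\dots,Y_{a,K}$ of $H$.
3. Permute every row $a$ by $X_a=\Phi(J_a\cup Y_{a,1}\cup\dots\cup Y_{a,K})$.

---

**Lemma 3.2.** *Algorithm 1 can be executed in $O(\tau Lb/B)$ expected I/Os, including all sampling.*

*Proof.* Note that $LKn=8Lb/B$. We use two kinds of steps.

A *group move* reorders contiguous groups of items, where the new rank of each group can be looked up in $O(1)$ I/Os. It costs one scan plus $O(1)$ I/Os per group.

A *local step* sorts or shuffles each group separately. Suppose that each group size $z$ satisfies $\mathbb E z^2\le B^C$ for a constant $C$. Since $z\ln z\le Cz\ln B+z^2/B^C$, the step costs $O(\tau)$ scans plus $O(1)$ I/Os per group, in expectation.

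*Tokens.* Generate $H$, the graphs $J_a$ and the relabelings $\pi_{a,j}$ of the layers, using $O(1)$ I/Os per vertex, edge or entry. By (1), the expected cost is $O(n\Lambda+Ln^2r+LKn)=O(LKn)$.

Whenever layer $(a,j)$ keeps the edge $\{u,v\}$ of $H$, create the *tokens* $(a,j,u,v)$ and $(a,j,v,u)$. We generate them grouped by $(u,v)$. Their expected number is at most $LKn\Lambda s=O(Lb)$. A token can carry $O(1)$ further words. Put $x=\pi_{a,j}(u)$ and $y=\pi_{a,j}(v)$.

*Routing.* Consider the lexicographic arrangements of the tokens by the keys

$$(a,x,j)\leftrightarrow(u,a,j)\leftrightarrow(u,v)\leftrightarrow(v,u)\leftrightarrow(v,a,j)\leftrightarrow(a,y,j).$$

- The first and last transitions are group moves with at most $LKn$ groups.
- The middle transition is a group move with at most $2|E(H)|$ groups. Its rank table is built from $H$ with $O(n+|E(H)|)$ I/Os.
- The other two transitions are local steps on the tokens that share $u$, or share $v$. There are at most $LK\deg_H(u)$ tokens at $u$, and this number has second moment $B^{O(1)}$.

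Hence the chain can be traversed in either direction in $O(\tau Lb/B)$ expected I/Os. The edges of the $J_a$ and the loops also get tokens. There are $O(LKn)$ of these in expectation, so we move them individually by counting sort and merge them in at the two ends of the chain.

*Applying $\Phi$.* After one round trip, every token knows $x$ and $y$. Sorting each group $(a,x)$ by $y$ lets us keep exactly one token, with $x<y$, for each edge of the union in row $a$. This token draws $k_{xy},k_{yx}$ and creates one token per arc. Tokens for arcs from $y$ to $x$ travel to the other end of the chain, exchange $u$ with $v$ and $x$ with $y$, and are merged with the rest.

Since $\mu=o(1)$, the multiplicities have bounded second moments, so the bounds above remain valid. The groups $(a,x)$ and $(a,y)$ also have sizes with second moment $B^{O(1)}$, because each comes from $K$ neighborhoods in $H$, one neighborhood in $J_a$, and loops.

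Two scans count the arcs of each row and select $b$ of them. A row with too few arcs is left unchanged. Shuffle each group $(a,x)$, and hand the $i$-th record of the row to its $i$-th token. Sort each group by $j$, traverse the chain, shuffle each group $(a,y)$, and write out the records in order. In total we have used constantly many traversals, local steps and scans. $\square$

The analysis of the permutations uses two kinds of noise. The *thinning* $G'$ of a graph $G$ keeps each edge independently with probability $p$. The *resampling* $\widetilde H$ of $H$ replaces each entry $H_e$, independently with probability $1/2$, by a fresh $\mathrm{Bernoulli}(q)$ variable.

**Lemma 3.3.**

*(a) Let $G$ have independent edges, and let $h$ take values in $[0,1]$. Then $\mathbb E[h(G')\mid G]$ has variance at most $p$.*

*(b) Let $H\sim\mathcal G(n,q)$, and let $\Delta$ take values in $[-1,1]$ with $|\mathbb E\Delta(H)|\ge\varepsilon$. Then $\mathbb E[\Delta(\widetilde H)^2\mid H]>\varepsilon^9$ with probability at least $1-\varepsilon$.*

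*Proof.* See Appendix A. $\square$

We now show that one row looks almost uniform, even to a test that knows $H$. Let $\mathcal D$ be the law of $(H,X_1)$ in Algorithm 1. Let $\mathcal U$ be the law of $H$ together with an independent uniform permutation of $[b]$.

**Theorem 3.1.** *Under Assumption 2.2, every family of polynomial-size circuits has advantage at most $2\varepsilon$ on $\mathcal D$ and $\mathcal U$, for all sufficiently large $N$.*

*Proof.* The letters $J$, $Y$ and $Z$, with or without indices, denote samples of $\mathcal G(n,r)$, layers of $H$, and samples of $\mathcal G(n,qs)$, respectively. They are independent given $H$. Note that $J\cup Z_1\cup\dots\cup Z_K\sim\mathcal G(n,g)$.

Suppose that the claim fails for infinitely many $N$. By Lemma 3.1, composing the distinguisher with $\Phi$ gives a polynomial-size circuit $D$ for which

$$\Delta(H)=\mathbb E\big[D(H,J\cup Y_1\cup\dots\cup Y_K)-D(H,J\cup Z_1\cup\dots\cup Z_K)\mid H\big]$$

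satisfies $|\mathbb E\Delta(H)|\ge\varepsilon$. We build from $D$ an almost perfect test for $\mathbb P$ against $\mathbb Q$.

*Step 1: isolating one layer.* Choose a uniform $j\in[K]$ and a uniform relabeling $\psi$ of $[n]$. For fixed graphs $H$ and $G$, define

$$f(H,G)=\mathbb E\,D\big(H,\ \psi(G)\cup Y_1\cup\dots\cup Y_{j-1}\cup Z_{j+1}\cup\dots\cup Z_K\big).$$

This function is invariant under relabeling $G$, and a bit with mean $f(H,G)$ can be sampled efficiently. Put

$$\alpha(H)=\mathbb E[f(H,J\cup Y)\mid H],\qquad \beta(H)=\mathbb E[f(H,J\cup Z)\mid H].$$

Given $H$, the laws of $J\cup Y$ and $J\cup Z$ are invariant under relabeling. The average over $j$ therefore telescopes:

$$\alpha(H)-\beta(H)=\Delta(H)/K. \tag{2}$$

*Step 2: adding noise to the instance.* Given an instance $(H,G)$, let $\widetilde H$ be a resampling of $H$. Put $t=t(\widetilde H,G)=\mathbb E[f(\widetilde H,G')\mid \widetilde H,G]$.

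Under $\mathbb Q$, the graph $G'$ is independent of $\widetilde H$ and has law $\mathcal G(n,pq)$. This is the law of $J\cup Z$, because $r+(1-r)qs=pq$. Thus $\mathbb E[t\mid\widetilde H]=\beta(\widetilde H)$, and Lemma 3.3(a) gives

$$\mathbb E_{\mathbb Q}\big(t-\beta(\widetilde H)\big)^2\le p. \tag{3}$$

Under $\mathbb P$, condition on $\widetilde H$ and $\pi$. The entries of $H$ remain independent, and $\mathbb E[H_e-q\mid\widetilde H]=(\widetilde H_e-q)/2$. So $G$ has independent edges, and it contains $\pi(e)$ with probability $q+\frac\rho2(\widetilde H_e-q)$.

After thinning, this probability is $r$ if $\widetilde H_e=0$, and $r+(1-r)s$ if $\widetilde H_e=1$. Hence $G'$ is distributed as the union of $J$ and a layer of $\widetilde H$ with relabeling $\pi$. By the invariance of $f$, we have $\mathbb E[t\mid\widetilde H,\pi]=\alpha(\widetilde H)$. Lemma 3.3(a) now gives

$$\mathbb E_{\mathbb P}\big(t-\alpha(\widetilde H)\big)^2\le p. \tag{4}$$

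*Step 3: the test.* Define

$$W=\mathbb E\big[(t-\beta(\widetilde H))^2\mid H,G\big],\qquad W^*=\mathbb E\big[(t-\alpha(\widetilde H))^2\mid H,G\big].$$

Let $w=\varepsilon^9/K^2$, so that $p\le\varepsilon w$ by (1). By (3) and Markov's inequality, $\mathbb Q[W\ge w/8]\le8\varepsilon$.

From (2) and $(\alpha-\beta)^2\le2(t-\beta)^2+2(t-\alpha)^2$, we obtain

$$W\ge\frac{\mathbb E[\Delta(\widetilde H)^2\mid H]}{2K^2}-W^*.$$

Under $\mathbb P$, the first term exceeds $w/2$ except with probability $\varepsilon$, by Lemma 3.3(b). By (4), $W^*\le w/4$ except with probability $4\varepsilon$. Hence $\mathbb P[W<w/4]\le5\varepsilon$.

It remains to estimate $W$. Draw $\widetilde H$, and subtract a bit with mean $\beta(\widetilde H)$ from a bit with mean $t$. Repeat independently with the same $\widetilde H$, and multiply the two differences. The product lies in $[-1,1]$ and has mean $W$. By Chebyshev's inequality, $O(1/(\varepsilon w^2))=B^{O(1)}$ such samples estimate $W$ with error below $w/16$, except with probability $\varepsilon$.

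Accept when the estimate exceeds $3w/16$. This test has size polynomial in $n$, and its two error probabilities sum to at most $15\varepsilon\to0$.

Pass to a subsequence of the $N$ on which the values of $n$ are distinct. Set $\Lambda(n)=B^{200}$ for those $n$, and $\Lambda(n)=\lceil\log n\rceil$ for all others. The tests contradict Assumption 2.2. $\square$

## 4. I/O-efficient pseudorandom permutations

The advantage $2\varepsilon$ is far too large to be summed over the rows. We will instead show that, after two rounds of Algorithm 1, most rows can be treated as exactly uniform. The few exceptional rows are unknown to the algorithm. It repairs them using uniform permutations that are each shared by $B$ rows.

A *wiring* consists of four partitions of $[R]$ into groups of size $B$. A nonempty set $S\subseteq[R]$ is *stuck* if no group of any partition contains exactly one element of $S$. The wiring is *good* if it has no stuck set of size at most $R/B^3$.

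**Lemma 4.1.** *With $N^{1/4+o(1)}$ expected I/Os, one can sample a wiring that is good except with negligible probability.*

*Proof.* See Appendix B. $\square$

---

**Algorithm 2** ROW-SHUFFLE(rows $(i,a)\in[R]\times[L]$)

1. Run BATCH-SHUFFLE twice on every batch $i$, with independent randomness each time.
2. Sample a wiring as in Lemma 4.1.
3. For each of the four partitions in turn, each of its groups $\Gamma$, and each $a\in[L]$: draw a fresh uniform permutation of $[b]$ and apply it to all rows $(i,a)$ with $i\in\Gamma$.

---

**Lemma 4.2.** *Algorithm 2 performs $O(\tau N/B)$ expected I/Os.*

*Proof.* Lemmas 3.2 and 4.1 cover the first two steps. In step 3, transpose the $B\times b$ matrix formed by the $B$ rows, one $B\times B$ tile at a time. Each column is now a block. Run Fisher–Yates on these $b$ blocks and transpose back. This costs $O(\tau b)$ I/Os for $Bb$ records, and every record takes part four times. $\square$

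We use the following form of the hardcore lemma.

**Lemma 4.3.** *There is a constant $C$ with the following property. Let $\mathcal D,\mathcal U$ be distributions on a set $\Omega\subseteq\{0,1\}^\ell$, and let $0<\delta,\eta<1$. Suppose that circuits of size $CS\ell/\eta^2$ have advantage at most $\delta$ on them. Then there is a distribution $\mathcal D^*$ on $\Omega$ with $\mathrm{TV}(\mathcal D^*,\mathcal U)\le\delta$ such that circuits of size $S$ have advantage at most $\eta$ on $\mathcal D$ and $\mathcal D^*$.*

*Proof.* See Appendix B. $\square$

**Theorem 4.1.** *Under Assumption 2.2, polynomial-size circuits have negligible advantage in distinguishing the $RL$ row permutations of Algorithm 2 from independent uniform permutations.*

*Proof.* By Lemma 4.1, we may fix a good wiring. Let $\mathbf H$ be the list of the $2R$ graphs drawn in step 1. Row $(i,a)$ receives the permutation

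$$\Pi_{i,a}=T_{i,a}\,X^{(2)}_{i,a}X^{(1)}_{i,a},$$

where $T_{i,a}$ is the product of its four permutations from step 3.

Given $\mathbf H$, the $L$ lists $\boldsymbol\Pi_a=(\Pi_{i,a})_{i\in[R]}$ are independent, identically distributed and efficiently samplable. By a hybrid argument over $a$, it suffices to show that $(\mathbf H,\boldsymbol\Pi_1)$ is indistinguishable from $\mathbf H$ together with $R$ independent uniform permutations. We drop the index $a$.

*Replacing the distribution.* The pair $(\mathbf H,\boldsymbol\Pi)$ is computed efficiently from $2R$ independent samples of $\mathcal D$ and independent coins. Fix a test of polynomial size and a sufficiently large constant $c$. Apply Theorem 3.1 and Lemma 4.3 with $S=N^c$, $\eta=N^{-c}$ and $\delta=2\varepsilon$.

Replace the $2R$ samples, one at a time, by samples of $\mathcal D^*$. In each replacement the other samples can be hardwired. The acceptance probability therefore changes by at most $2R\eta$.

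*Most rows are now uniform.* Let $d(H)$ be the total variation distance from uniform of the conditional law of $X$ given $H$ under $\mathcal D^*$. Both $\mathcal D^*$ and its first marginal are within $2\varepsilon$ of their counterparts under $\mathcal U$. By the triangle inequality, $\mathbb E_{\mathcal D^*}d(H)\le4\varepsilon$.

Fix the two graphs $H^{(1)},H^{(2)}$ of a batch, and put

$$h_j(x)=\min\{1,\ b!\,\Pr[X^{(j)}=x\mid H^{(j)}]\}.$$

The mean of $h_j$ over a uniform permutation $x$ is $1-d(H^{(j)})$. Since $uv\ge u+v-1$ for $u,v\in[0,1]$, every permutation $y$ satisfies

$$b!\,\Pr[X^{(2)}X^{(1)}=y\mid H^{(1)},H^{(2)}]\ \ge\ \mathbb E_x\big[h_1(x)h_2(yx^{-1})\big]\ \ge\ 1-d(H^{(1)})-d(H^{(2)}).$$

We can thus generate the product as follows. Declare the row *exceptional* with probability $\min\{1,d(H^{(1)})+d(H^{(2)})\}$, and in that case draw the product from a residual distribution. Otherwise draw it uniformly.

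Averaged over the graphs, rows are exceptional independently, each with probability at most $8\varepsilon\le B^{-3}/2$. By the Chernoff bound, the set $\mathcal E$ of exceptional rows has size at most $R/B^3$, except with probability $\exp(-R/(6B^3))$.

*Repairing the other rows.* Condition on $\mathbf H$, on a set $\mathcal E$ of at most this size, and on the products in the rows of $\mathcal E$. We claim that $(T_i)_{i\in\mathcal E}$ are independent and uniform.

If $\mathcal E$ is nonempty, it is not stuck, so some group contains exactly one $i\in\mathcal E$. The permutation of that group occurs once in $T_i$ and in no other $T_{i'}$ with $i'\in\mathcal E$. Hence $T_i$ is uniform given those other products. Removing $i$ and repeating proves the claim.

The rows outside $\mathcal E$ are independent and uniform even given all the $T_i$. So $\boldsymbol\Pi$ is exactly uniform under our conditioning.

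Finally, with $\boldsymbol\Pi$ uniform, restore the original distribution of $\mathbf H$ at a further cost of $2R\eta$. The advantage is at most $4RN^{-c}+\exp(-R/(6B^3))$ for large $N$. As $c$ can be arbitrarily large, it is negligible. $\square$

It remains to mix records between rows. The *communication matrix* of a permutation has as its entry $c_{uv}$ the number of records sent from row $u$ to row $v$.

---

**Algorithm 3** PSEUDO-SHUFFLE($N$ records)

1. Pad the input with dummies to form $RL$ rows of length $b$, and run ROW-SHUFFLE.
2. Sample $(c_{uv})$ as the communication matrix of a uniform permutation of $[RLb]$.
3. Cut every row $u$ into consecutive segments of lengths $c_{u1},c_{u2},\dots$. Form the new row $v$ by concatenating the $v$-th segments of all rows.
4. Run ROW-SHUFFLE again, independently, and delete the dummies.

---

*Proof of Theorem 1.1.* The matrix is sampled entry by entry, with $(RL)^2=N^{1/2+o(1)}$ hypergeometric draws and $O(1)$ I/Os per draw. Step 3 is a group move with $(RL)^2$ groups. Together with Lemma 4.2, this gives $O(\tau N/B)$ expected I/Os.

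By Theorem 4.1, we may replace both calls to ROW-SHUFFLE by independent uniform row permutations, at negligible cost in advantage. The permutations with a given communication matrix form one double coset of the group of row permutations. Multiplying one of them on both sides by independent uniform elements of that group gives a uniform element of the double coset. The matrix has the right distribution, so the resulting permutation of $[RLb]$ is uniform. Deleting the dummies leaves a uniform permutation of $[N]$. $\square$

## 5. The Necessity of Tall-Cache and of Hardness

Here records are indivisible: they may be moved but not split or combined. Algorithm 3 obeys this restriction.

**Theorem 5.1.** *If $N\ge B^2$, every pseudorandom shuffle of indivisible records takes $\Omega(\tau N/B)$ expected I/Os.*

*Proof.* The optimal test for the positions of two fixed records is a table with $N^2$ entries. A pseudorandom shuffle is therefore almost 2-wise independent with negligible error.

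Theorem 5.1 of Afshani et al. (2026) states that, for $N\ge B^2$ and every sufficiently small constant $\delta>0$, such a shuffle either uses $\delta\frac NB\log_mB$ I/Os on average or has error $\Omega(B^{-O(\delta)})$. The second alternative is not negligible, so the first holds. Moreover, almost all records must move, which takes $\Omega(N/B)$ I/Os. $\square$

Thus, under the hypotheses of Theorem 1.1, pseudorandom shuffling has I/O complexity $\Theta(\tau N/B)$. This is the cost of transposing a square matrix of indivisible entries.

**Theorem 5.2.** *Let $B\to\infty$ and $M=N^{o(1)}$. If some pseudorandom shuffle of indivisible records takes $O(N/B)$ expected I/Os, then $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* See Appendix C. $\square$

## 6. SGD with pseudorandom permutations

A *training procedure* is a family of randomized polynomial-size circuits. It receives $\ell=N^{O(1)}$ permutations, one per epoch, and outputs a number of absolute value $N^{O(1)}$. The dataset may be hardwired.

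This covers any polynomial-time implementation of SGD, momentum or Adam on a model of polynomial size. The output may be a test loss, a distance to the optimum, or the indicator of an efficiently decidable event about the whole trajectory.

**Theorem 6.1.** *Under the hypotheses of Theorem 1.1, the expected output of every training procedure changes by $N^{-\omega(1)}$ when its independent uniform permutations are replaced by independent runs of* PSEUDO-SHUFFLE.

*Proof.* Rescale the output to $[0,1]$ and use it as an acceptance probability. Replace the permutations one epoch at a time, hardwiring the others. By Theorem 1.1, the largest change over all replacements is negligible. The number of epochs and the scaling factor are polynomial. $\square$

Each epoch may reshuffle the order left by the previous one, since the circuit can compose the permutations.

Consequently, any guarantee of this form for a polynomial-time implementation of RANDOMSHUFFLE transfers with negligible additive error, with no need to inspect its proof. This applies to bounds in expectation, such as those of Nagaraj et al. (2019) and Mishchenko et al. (2020), and to high-probability bounds, such as those of Yu & Li (2023).

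## 7. Conclusion and Future Work

If random graph matching is hard and the cache is tall, a constant number of scans gives polynomial-time computations every benefit of a uniform shuffle.

The result is asymptotic. The constants, and the size of $N$ relative to $B$ at which it applies, are far from practical. It concerns the output order and does not hide the disk access pattern.

We leave open whether a cache-oblivious algorithm can achieve the same guarantee, whether one-way functions alone suffice, and whether a few rounds of the much simpler IO SHUFFLE of Afshani et al. (2026) are already pseudorandom.

## A. Omitted proofs from Section 3

*Proof of Lemma 3.1.* Two independent $\mathrm{Poisson}(\mu)$ variables are not both zero with probability $g$. So all $n^2$ arc multiplicities are independent $\mathrm{Poisson}(\mu)$ variables. By (1), $2\mu\ge Kqs\ge KB/(2n)$. The number of arcs is therefore Poisson with mean at least $nKB/4=2b$, and it is below $b$ with probability $e^{-\Omega(b)}$.

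Otherwise the selected arcs, listed in uniformly random order, are $b$ independent uniform elements of $[n]^2$. Their tail ranks and head ranks are independent uniform permutations. The map from one ranking to the other is thus uniform. $\square$

*Proof of Lemma 3.3.* (a) Write $G'=G\cap S$, where $S$ contains each pair independently with probability $p$. Let $h_S(G)=h(G\cap S)$ and $\bar h=\mathbb E_S h_S$. Expand these functions in the orthonormal product basis for the law of $G$, which is indexed by sets $I$ of pairs.

We have $\widehat{h_S}(I)=0$ unless $I\subseteq S$, an event of probability $p^{|I|}$. By Cauchy–Schwarz,

$$\widehat{\bar h}(I)^2\le p^{|I|}\,\mathbb E_S\,\widehat{h_S}(I)^2.$$

Summing over nonempty $I$ gives $\operatorname{Var}\bar h\le p\,\mathbb E_S\operatorname{Var}h_S\le p$.

(b) On a finite product probability space, let $\mathsf T_t$ average a function over independent resampling of each coordinate with probability $1-e^{-t}$. Write $\|\varphi\|_u=(\mathbb E\varphi^u)^{1/u}$. Corollary 1.11 of Mossel et al. (2013) states that $\|\mathsf T_t\varphi\|_u\ge\|\varphi\|_v$ for positive $\varphi$, whenever $u<v<1$ and $t\ge\ln\frac{1-u}{1-v}$.

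Take $t=\ln2$, $u=-1/3$, $v=1/3$ and $\varphi=\Delta^2+\eta$, with $\eta>0$. Since $|\Delta|\le1$, we have $\mathbb E\varphi^{1/3}\ge\mathbb E\Delta^2\ge\varepsilon^2$. With $V=\mathbb E[\Delta(\widetilde H)^2\mid H]$, the inequality yields

$$\mathbb E(V+\eta)^{-1/3}\le\varepsilon^{-2}.$$

By Markov's inequality, $\Pr[V\le\varepsilon^9]\le(\varepsilon^9+\eta)^{1/3}\varepsilon^{-2}$. Let $\eta\to0$. $\square$

## B. Omitted proofs from Section 4

*Proof of Lemma 4.1.* Choose the four partitions independently and uniformly. Fix a set $S$ of size $j\le R/B^3$, and reveal the groups of its elements one at a time. Each element falls into a previously hit group with conditional probability at most $jB/R$. If $S$ is stuck, this happens at least $j/2$ times in every partition. The expected number of stuck sets of size $j$ is therefore at most

$$\Big(\frac{eR}{j}\Big)^j\Big(2^j\Big(\frac{jB}{R}\Big)^{j/2}\Big)^4\le\Big(\frac{44\,jB^2}{R}\Big)^j .$$

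For large $N$, this is at most $R^{-j/3}$ when $j\le\sqrt R$, and at most $2^{-j}$ when $\sqrt R<j\le R/B^3$.

Let $j_0=\lceil\sqrt{\log_BN}\,\rceil$, so that $j_0\to\infty$ and $B^{j_0}=N^{o(1)}$. Resample the wiring until it has no stuck set of size at most $j_0$. Each attempt succeeds with probability $1-o(1)$. The accepted wiring fails to be good with probability $O(R^{-j_0/3}+2^{-\sqrt R})$, which is negligible.

To perform the check, join two indices when they share a group. This graph has degree below $4B$, and every minimal stuck set is connected in it. It suffices to examine the vertex sets of walks with at most $2j_0$ steps. There are $O(R(4B)^{2j_0})=N^{1/4+o(1)}$ such walks. $\square$

*Proof of Lemma 4.3.* This is the standard minimax argument. Let $\mathcal B$ be the compact convex set of distributions on $\Omega$ within distance $\delta$ of $\mathcal U$. Suppose that each member of $\mathcal B$ is distinguished from $\mathcal D$ with advantage above $\eta$ by a circuit of size $S$. We treat negation of the output as free.

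By the minimax theorem, some mixture $\bar h$ of these circuits satisfies $\mathbb E_{\mathcal D}\bar h-\mathbb E_{\mathcal D^*}\bar h\ge\eta$ for all $\mathcal D^*\in\mathcal B$. By Hoeffding's inequality and a union bound, an average $h$ of $O(\ell/\eta^2)$ of the circuits is within $\eta/3$ of $\bar h$ everywhere. Hence

$$\mathbb E_{\mathcal D}h>\mathbb E_{\mathcal D^*}h\qquad\text{for all }\mathcal D^*\in\mathcal B. \tag{5}$$

Every threshold of $h$ has a circuit of size $O(S\ell/\eta^2)$. So $\mathcal D(h>\theta)\le\mathcal U(h>\theta)+\delta$ for all $\theta$.

Obtain $\mathcal D^*\in\mathcal B$ from $\mathcal U$ by moving the mass $\delta$ with the smallest values of $h$ to a maximizer of $h$ on $\Omega$. For every $\theta<\max_\Omega h$,

$$\mathcal D^*(h>\theta)=\min\{1,\ \mathcal U(h>\theta)+\delta\}\ge\mathcal D(h>\theta).$$

Integrating over $\theta$ contradicts (5). $\square$

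## C. Omitted proof from Section 5

*Proof of Theorem 5.2.* We use the counting argument of Aggarwal & Vitter (1988). By Markov's inequality, the shuffle finishes within $t=O(N/B)$ I/Os with probability at least $1/2$.

Follow only the copy of each record that reaches the output, and rename the disk addresses to lie in $[N+t]$. A read is described by an address and the subset of records taken from the block. A write is described by an address and, for each position, either a blank or the rank of the written record among those in memory. The whole execution is thus described by

$$O\big(t(\log N+B\log M)\big)=o(N\log N)$$

bits, and it can be replayed in polynomial time.

Having such a description is an NP property of a permutation. It holds with probability at least $1/2$ for the shuffle, and with probability $o(1)$ for a uniform permutation. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, this gives polynomial-size circuits with advantage $1/2-o(1)$. $\square$
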